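# Adaptive Source Finding on Regular Trees: A Sharp Second-Order Budget in the Direction-Limited Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many adaptive queries are needed to find the source of a large SI diffusion on a $d$-regular tree, $d\ge3$, with probability $1-\delta$. As in the model of Choi and Yi, a respondent answers an identity question and a direction question, truthfully with known probabilities $p\in(1/2,1)$ and $q\in(1/d,1)$. We assume that a lying source names a uniformly random neighbor. Two explicit exponents govern the problem: $A$ for identities and $B$ for directions. In the direction-limited regime $B<A$, we prove that the optimal budget over all adaptive algorithms is
$$\frac{\log(1/\delta)}{B}-(\Gamma+o(1))\,B^{-4/3}\,(\log(1/\delta))^{1/3}(\log\log(1/\delta))^{2/3}$$
as $\delta\to0$, with an explicit constant $\Gamma>0$. If $q\le1-1/d$ or $p\ge0.89$, the leading term is $\log(1/\delta)/\min\{A,B\}$ in every regime, and no correction of the above order occurs when $A<B$.

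## I. Introduction

The origin of a rumor or an infection is hard to recover from one snapshot of the infected nodes. On a regular tree, even the best estimator fails with constant probability [4]. Querying removes this barrier [1]–[3]. The querier asks a node whether it is the source and, after a denial, which neighbor informed it. When both answers may be false, Choi and Yi [1] state that $\Omega(\log(1/\delta)/\log\log(1/\delta))$ queries are necessary and $O(\log^2(1/\delta)/\log\log(1/\delta))$ are sufficient, within a class of adaptive algorithms.

Other work points to the order $\log(1/\delta)$. The snapshot yields a confidence set for the source [5], whose optimal size is $\exp(\Theta(\sqrt{\log(1/\delta)}))$ [6]. Under closely related noise models, a target among $n$ nodes can be found with $O(\log n+\log(1/\delta))$ queries [7]–[9]. These fixed-budget bounds do not identify the coefficient of $\log(1/\delta)$, and we know of no result on the next term.

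In this paper, we determine how far the adaptive bounds of [1] can be improved. Our contributions are as follows.

- First, in the direction-limited regime, we prove a necessary budget with two explicit terms. The hard instance is a diffusion that begins along a long, thin path.
- Second, we give an algorithm that matches both terms, including their constants. The same analysis shows that, in this regime, noisy search in a ball of large diameter $L$ has error exponent $B+(\kappa+o(1))/L^2$, with $\kappa$ explicit.
- Finally, when $q\le1-1/d$ or $p\ge0.89$, we find the leading term in the remaining regimes. The cube-root correction above is then absent if identities are the bottleneck.

We close this section with the origins of our tools. Searching by a random walk with backtracking is from [7], querying a weighted median is from [8], and [9] treats the heaviest candidate separately. Geometric mixtures of answer laws are classical in converse proofs [10], [11], and the adaptive exponent for two hypotheses is given in [12]. Cosine profiles and cube-root balances are familiar from confined random walks [13], [14]. The new step is to match a lower bound and a search strategy at order $1/L^2$, and to balance that gain against the probability that the diffusion creates a thin path of length $L$.

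## II. Model Preliminaries

### A. Diffusion Model

Let $G$ be the infinite $d$-regular tree, $d\ge3$, with distance $\rho$. Let $\bar G$ be the metric tree in which each edge is a unit interval. Information spreads from a source $v_1$ with independent unit-rate exponential delays. The snapshot $G_N$ is the subtree on the set $V_N$ of the first $N$ infected nodes. We write $\mathbb P_x$ for probabilities when $v_1=x$.

We use two known facts. First, let $T$ be a subtree with $n$ nodes, and let $T^x_u$ be the subtree of $u$ when $T$ is rooted at $x\in T$. Then [4]
$$\mathbb P_x[G_n=T]=\frac{n!\,/\prod_{u\in T}|T_u^x|}{\prod_{k=1}^{n-1}(2+k(d-2))}\ \ge\ \frac{d^{-n}}{\prod_{u\in T}|T^x_u|}.\tag{1}$$

Second, root $G$ at $v_1$. The fraction of $V_N$ in the subtree of $u$ converges almost surely to a limit $M_u$, which is the product of *shares* along the path from $v_1$ to $u$. The shares of the children of a node form a Dirichlet vector with all parameters $1/(d-2)$, and these vectors are independent [6, Section 3.1 and Prop. 3.1].

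### B. Querying Model and Algorithm Class

A query returns either "yes", coded as $0$, or one of the respondent's neighbors, coded as $1,\dots,d$. Fix $p\in(1/2,1)$ and $q\in(1/d,1)$, and let $q'=(1-q)/(d-1)$. If the source lies behind neighbor $i$, the answer has law
$$P_i(0)=1-p,\qquad P_i(i)=pq,\qquad P_i(j)=pq'\quad(j\ne0,i).$$
The model of [1] does not specify whom a lying source names. We let it choose uniformly, so the source answers with law
$$P_0(0)=p,\qquad P_0(j)=(1-p)/d\quad(j\ne0).$$
Every query uses fresh randomness. We write $P_{u,x}$ for the answer law of $u$ when the source is $x$.

An adaptive algorithm knows $G_N,p,q$, makes at most $K$ queries to nodes of its choice, and outputs $\hat v$. Define
$$P_e(K)=\limsup_{N\to\infty}\ \inf_{\text{algorithms}}\ \sup_x\mathbb P_x[\hat v\ne x],\qquad K_{ad}(\delta)=\min\{K:P_e(K)\le\delta\}.$$
Our necessary budgets apply in particular to the class $\mathcal{AD}(r,K)$ of [1]. Our algorithms lie outside that class, because successive respondents need not be adjacent.

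## III. Main Results

Logarithms are natural, and $D(\cdot\|\cdot)$ is relative entropy. For a probability vector $w=(w_0,\dots,w_d)$, let
$$F(w)=-\log\sum_y\prod_{i=0}^dP_i(y)^{w_i},\qquad Q_w(y)=e^{F(w)}\prod_{i=0}^dP_i(y)^{w_i}.$$
We omit trailing zeros of $w$. For a distribution $\lambda$ on nodes and a node $u$, the vector $w^u$ lists $\lambda(u)$ and the masses of the $d$ branches at $u$.

The *direction exponent* is
$$B=F(0,\tfrac12,\tfrac12)=-\log\big(1-p+2p\sqrt{qq'}+(d-2)pq'\big).$$
The strictly concave function $\mu(s)=F(s,1-s)$ has a maximizer $s^\star\in(0,1)$. The *identity exponent* is $A=\mu(\min\{s^\star,1/2\})$, and we put $A^\star=\mu(s^\star)$.

Let $Q_*=e^B\sqrt{P_1P_2}$, with expectation $\mathbb E_*$, and let $\ell=\frac12\log(P_1/P_2)$. Note that $\ell$ is symmetric under $Q_*$. Define
$$\sigma^2=\mathbb E_*\ell^2,\qquad b_i=D(Q_*\|P_i)-B,\qquad b=\min\{b_0,b_3\}.$$
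Direct calculation gives $b_1=b_2=0$ and $b_3=\dots=b_d=e^Bp(\sqrt{qq'}-q')\log(q/q')>0$. Lemma 1 shows that $b_0>0$ when $B<A$. Finally, set
$$\kappa=\frac{\pi^2b^2}{2\sigma^2},\qquad \Gamma=\frac12\Big(\frac{3\pi^2b^2}{\sigma^2}\Big)^{1/3},\qquad g(K)=K^{1/3}(\log K)^{2/3}.$$

### A. Direction-Limited Regime: Necessary and Sufficient Budgets

Here we assume $B<A$. Since $e^{-A}\le e^{-\mu(1/2)}<2\sqrt{p(1-p)}$, this holds whenever $2\sqrt{p(1-p)}\le e^{-B}$. With the other parameters fixed, it therefore holds for $p$ near $1$ and for $q$ near $1/d$.

***(1) Necessary budget.***

**Theorem 1.** *If $B<A$, then $P_e(K)\ge\exp\{-BK-(\Gamma+o(1))g(K)\}$ as $K\to\infty$.*

***(2) Sufficient budget.*** Our algorithm, **WALK**, is specified in Section IV-B. It keeps a likelihood score for each node and a point of $\bar G$, called the walker. Either some respondent is unusually informative, or the walker sits on a thin path. In the second case, moving the walker cancels the effect of the answers on the comparison between the two ends of the path.

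**Theorem 2.** *If $B<A$, then $P_e(K)\le\exp\{-BK-(\Gamma-o(1))g(K)\}$ as $K\to\infty$. With Theorem 1, this gives, as $\delta\to0$,*
$$K_{ad}(\delta)=\frac{\log(1/\delta)}B-(\Gamma+o(1))\,B^{-4/3}\,g(\log(1/\delta)).\tag{2}$$

The next theorem isolates the search problem behind (2).

**Theorem 3.** *Let $B<A$. Let $e_R(K)$ be the minimax error with $K$ queries when the querier knows only that the source lies in a given ball of radius $R$ in $G$. Then the lower and upper limits of $-K^{-1}\log e_R(K)$ as $K\to\infty$ are both $B+(\kappa+o(1))/(2R)^2$ as $R\to\infty$.*

Thus a candidate region of diameter $L$ improves the error by a factor of about $e^{-\kappa K/L^2}$. The diffusion produces a thin region of that diameter with probability about $L^{-L}$. The dominant length is $L=K^{1/3+o(1)}$, and
$$\min_{L>0}\Big\{\frac{\kappa K}{L^2}+\frac L3\log K\Big\}=\Gamma g(K),\quad\text{attained at }L=\Big(\frac{6\kappa K}{\log K}\Big)^{1/3}.\tag{3}$$

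### B. Other Regimes: Necessary and Sufficient Budgets

**Theorem 4.** *The following hold, with asymptotics as $\delta\to0$.*

*(a) For all parameters of Section II,*
$$\frac{1-o(1)}{\min\{A^\star,B\}}\le\frac{K_{ad}(\delta)}{\log(1/\delta)}\le\frac{1+o(1)}{\min\{A,B\}}.$$

*(b) If $s^\star<1/2$ and $A<B$, then*
$$-O\big((\log(1/\delta))^{1/3}\big)\le K_{ad}(\delta)-\frac{\log(1/\delta)}A\le O(1).$$

*(c) If $q\le1-1/d$ or $p\ge0.89$, then $s^\star<1/2$, and hence $A=A^\star$.*

## IV. Proofs

Fix $\gamma\in(0,1/10)$. Positive constants $c,C$ may depend on $d,p,q,\gamma$ and may change between lines. For every answer $y$ and every law $Q$,
$$\sum_iw_i\log\frac{Q_w(y)}{P_i(y)}=F(w),\qquad\sum_iw_iD(Q\|P_i)=F(w)+D(Q\|Q_w).\tag{4}$$
Hence $F$ is concave, and Jensen's inequality for $F$ is strict unless the mixed points have the same $Q_w$. Also, $F$ is symmetric in $w_1,\dots,w_d$. Call $w$ *balanced* if two of $w_1,\dots,w_d$ equal $1/2$.

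**Lemma 1.** *Let $0<s\le1/2$, $\Pi_s=\{w:w_0\le s,\ w_1,\dots,w_d\le1/2\}$ and $\tilde\mu(s)=F(s,\frac12,\frac12-s)$.*

*(i) $F(w)\ge\mu(w_0)$ for all $w$, and $\tilde\mu(s)>\mu(s)$ if $s<1/2$.*

*(ii) $\min_{\Pi_s}F=\min\{B,\tilde\mu(s)\}$.*

*(iii) If $\mu(s)>B$, this minimum is attained only at balanced points, and $b_0>0$.*

*Proof.* Every $w$ is a mixture of vectors that put $w_0$ on coordinate $0$ and $1-w_0$ on one branch. This gives (i).

The extreme points of $\Pi_s$ are the balanced points and $(s,\frac12,\frac12-s)$, up to permuting branches. This gives (ii).

Distinct balanced points have distinct $Q_w$, which gives the first claim of (iii). Taking $Q=Q_*$ in (4) gives $\mu(s)\le B+sb_0$, which gives the second. ∎

### A. Proof of Theorem 1

We first construct a tree that is hard to search.

**Proposition 1.** *Let $i\in\{0,3\}$ satisfy $b_i>0$, and let $\kappa_i=\pi^2b_i^2/(2\sigma^2)$. For every sufficiently small $\eta>0$, there is a subtree $T\subset G$ with these properties.*

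*(i) $T$ is a path with $L\le(1+2\gamma)\sqrt{\kappa_i/\eta}$ nodes, with at most one complete binary tree attached to each of them. Moreover, $|T|\le C\sqrt{\eta^{-1}\log(1/\eta)}$.*

*(ii) For every $K$, every algorithm that knows $T$ and sees only $K$ answers satisfies*
$$\sum_{x\in T}\mathbb P_x[\hat v\ne x]\ge c\,e^{-BK-(1+2\gamma)\eta K}.$$

*Proof.* Here $o(1)$ refers to $\eta\to0$.

**Step 1: the path.** For a small constant $c_0\in(0,1)$, let
$$\epsilon(t)=\begin{cases}\dfrac{\eta+2\sigma^2t^2}{(1+\gamma)b_i},&|t|\le\eta^{1/3}\quad\text{(inner)},\\[2mm] c_0t^2,&|t|>\eta^{1/3}\quad\text{(outer)}.\end{cases}$$
Start from $t_0=-1/2$ and set $t_{j+1}=\min\{1/2,\,t_j+\epsilon(t_j)\}$ until $t_L=1/2$. Put $\epsilon_j=t_{j+1}-t_j$.

Every outer step except the last decreases $1/t_j$ by at least $c_0/2$, so there are $O(\eta^{-1/3})$ outer steps. The inner formula changes by a factor $1+o(1)$ during an inner step. So the number of inner steps is at most
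$$(1+o(1))\int_{\mathbb R}\frac{(1+\gamma)b_i\,dt}{\eta+2\sigma^2t^2}=(1+\gamma+o(1))\sqrt{\kappa_i/\eta}.$$

**Step 2: the weights.** Take a path $u_0,\dots,u_{L-1}$, and let $\nu=\sqrt{\eta/\log(1/\eta)}$. We define a distribution $\lambda$ as follows.

- If $i=0$ and $t_j$ is inner, put mass $\epsilon_j=O(\eta^{2/3})$ on $u_j$.
- Otherwise, attach to $u_j$ the smallest complete binary tree with at least $\epsilon_j/\nu$ nodes, and spread the mass $\epsilon_j$ uniformly on it.

All atoms of $\lambda$ are at most $\nu$, and $|T|\le2L+2/\nu$. This proves (i).

**Step 3: no respondent is very informative.** Put $t(u_j)=t_j$, and put $t(u)=1/2$ for every node off the path. We claim that
$$F(w^u)\le B+\eta-c\,t(u)^2\quad\text{for all }u.\tag{5}$$

At $u_j$, label the path directions $1$ and $2$. They have masses $\frac12+t_j$ and $\frac12-t_j-\epsilon_j$. The remaining mass $\epsilon_j$ is on a coordinate $i'\in\{0,3\}$, with $i'=i$ if $t_j$ is inner. Using $Q\propto Q_*e^{2t_j\ell}$ in (4) gives
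$$F(w^{u_j})\le B-\log\mathbb E_*\cosh(2t_j\ell)+\epsilon_j(b_{i'}+C|t_j|).$$
The logarithm equals $2\sigma^2t_j^2(1+O(t_j^2))$. It is also at least $c_1t_j^2$ on $[-\frac12,\frac12]$, for some $c_1>0$ independent of $c_0$. The first estimate gives (5) at inner nodes. The second gives it at outer nodes once $c_0$ is small.

At a node off the path, all but $c_0/4$ of the mass lies in one branch. So $F\le Cc_0\le B/2$ there, and (5) holds again.

**Step 4: change of measure.** By averaging, assume that the algorithm is deterministic. Let $\mathbb Q$ be the law of the transcript when each queried node $u$ answers from $Q_{w^u}$. Let $t^{(k)}$ be the value of $t(\cdot)$ at the $k$-th respondent, and let $c_x=\log(\mathbb Q/\mathbb P_x)-BK$. By (4) and (5), every transcript satisfies
$$\sum_x\lambda(x)c_x\le\eta K-c\sum_k(t^{(k)})^2.$$

Fix $x$ in the support of $\lambda$. Under $\mathbb Q$, a query to $u$ adds to $c_x$ a bounded increment with conditional mean $D(Q_{w^u}\|P_{u,x})-B$. This mean is at least $-C(|t(u)|+\eta)$. Off the path, this is clear because $t(u)=1/2$. On the path, $w^u$ is within $C(|t(u)|+\eta)$ of $(0,\frac12,\frac12)$, where the mean equals $0$, $b_3$ or $b_i$.

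By Azuma's inequality and a union bound, with $\mathbb Q$-probability at least $1/2$, all such $x$ satisfy
$$c_x\ge-C\sum_k(|t^{(k)}|+\eta)-C\sqrt{K\log(1/\eta)}.$$
On this event, since $\lambda(\hat v)\le\nu$,
$$\sum_{x\ne\hat v}\lambda(x)c_x\le\eta K+\sum_k\big(C\nu|t^{(k)}|-c(t^{(k)})^2\big)+C\nu\eta K+C\sqrt{\eta K}.$$
Each summand on the right is at most $C\nu^2=o(\eta)$. Hence some $x\ne\hat v$ has $c_x\le(1+2\gamma)\eta K+C$. Summing $\mathbb P_x=\mathbb Q\,e^{-BK-c_x}$ over these transcripts proves (ii). ∎

To finish, let $n=|T|$ and root $T$ at any $x\in T$. At most $L+\log_2(n+1)$ nodes lie on the path or between $x$ and the path, and each has subtree size at most $n$. Every other node keeps its complete binary subtree. The product of those sizes is at most $C^n$, because $\sum_kk2^{-k}<\infty$. By (1),
$$\mathbb P_x[G_n=T]\ge C^{-n}n^{-L-\log_2(n+1)}.$$

Given $G_n=T$, the law of $G_N$ for $N\ge n$ does not depend on $x$, by memorylessness. The snapshot then acts only as independent randomness, so Proposition 1 gives
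$$P_e(K)\ge c\,C^{-n}\,n^{-L-1-\log_2(n+1)}\,e^{-BK-(1+2\gamma)\eta K}.$$
Choose $\eta=\kappa_i(6\kappa_iK/\log K)^{-2/3}$. Then $n=o(g(K))$ and $\log n\le(\frac13+o(1))\log K$. As in (3),
$$P_e(K)\ge\exp\big\{-BK-(1+2\gamma+o(1))\tfrac12(6\kappa_i)^{1/3}g(K)\big\}.\tag{6}$$
If $B<A$, Lemma 1 allows us to choose $i$ with $b_i=b$. Letting $\gamma\to0$ completes the proof of Theorem 1. ∎

### B. Proof of Theorem 2

From now on, $s=\min\{s^\star,1/2\}$, so that $\mu(s)=A$. Let $m\ge2$ and $N\ge2$, and let $H$ denote entropy. For scores $a:V_N\to\mathbb R$ and a node $z\in V_N$, define
$$S_z(a)=\exp\max_{\lambda:\ \lambda(z)\le s}\{\mathbb E_\lambda a+mH(\lambda)\},$$
where $\lambda$ ranges over distributions on $V_N$. Let $\lambda^0\propto e^{a/m}$. The unique maximizer $\lambda$ equals $\lambda^0$ if $\lambda^0(z)\le s$. Otherwise $\lambda(z)=s$, and $\lambda$ is proportional to $\lambda^0$ elsewhere.

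**Lemma 2.** *With $\lambda$ as above:*

*(i) $S_z(a)\ge e^{a(x)}$ for all $x\ne z$.*

*(ii) $S_z(a+f)\le S_z(a)(\mathbb E_\lambda e^{f/m})^m$ for all $f$.*

*(iii) If $z$ minimizes $S_z(a)$, then $\lambda(z)=s$ or all atoms of $\lambda$ are at most $s$.*

*(iv) For every node $u$, summing over strings $\mathbf y$ of $r$ answers,*
$$\sum_{\mathbf y}S_z\big(a+\log P_{u,\cdot}(\mathbf y)\big)\le S_z(a)\,e^{-rF(w^u)+Cr^2/m},$$
*where $C$ depends only on $d,p,q$.*

*Proof.* For (i), use the point mass at $x$.

For (ii), first-order optimality shows that the objective at any feasible $\lambda'$ is at most $\log S_z(a)-mD(\lambda'\|\lambda)$. Now use $\mathbb E_{\lambda'}f-mD(\lambda'\|\lambda)\le m\log\mathbb E_\lambda e^{f/m}$.

For (iii), if $\lambda(z)<s$, then $\lambda$ is the unconstrained maximizer. An atom $\lambda(x)>s$ would then give $S_x(a)<S_z(a)$.

Part (iv) follows from (ii) and Hoeffding's lemma. ∎

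The next lemma produces the thin path. The projection of a node onto a segment of $\bar G$ is its nearest point on that segment.

**Lemma 3.** *Let $B<A$, let $W\ge1$ be an integer, and let $\epsilon_0>0$. The following holds for all small $\xi>0$. Let $\lambda$ be a distribution on nodes with atoms at most $s$, and let $v\in\bar G$. Suppose that every component of $\bar G\setminus\{v\}$ has mass at most $\frac12+\xi$, and that $F(w^u)<B+\xi$ for every node $u$. Then $v$ is the midpoint of a segment of length $2W$ such that the mass projecting to its interior is at most $\epsilon_0$.*

*Proof.* By Lemma 1(iii) and compactness, there is a nondecreasing function $\zeta(\xi)\ge\xi$, tending to $0$ with $\xi$, with the following property. If $w_0\le s$, $w_1,\dots,w_d\le\frac12+\xi$ and $F(w)\le B+\xi$, then two branches have mass at least $\frac12-\zeta(\xi)$.

Call an edge $\xi$-even if each side has mass at least $\frac12-\xi$. The point $v$ lies on a $\zeta(\xi)$-even edge. For $\xi'\ge\xi$, an endpoint of a $\xi'$-even edge has all branch masses at most $\frac12+\xi'$. It therefore lies on a second edge that is $\zeta(\xi')$-even.

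Extend the first edge $W$ times in each direction. This gives a path of $\xi''$-even edges, where $\xi''\to0$ as $\xi\to0$. The path contains the required segment, and mass at least $\frac12-\xi''$ projects to each endpoint of that segment. ∎

**The algorithm.** Put $\alpha=(1+\gamma)\sigma^2/b$. Choose integers $r$ and $W$ such that
$$\beta:=rb-\frac{r\sigma^2}\alpha-\frac\alpha4>0,\qquad W>\frac{r\max|\ell|}\alpha.$$
Then choose, in this order, a small $\epsilon_0$, a number $\xi<\min\{A-B,\frac14\}$ as in Lemma 3, a large $m$, and a large $R_0$.

The inputs are a center $o\in V_N$ and a radius $R\ge R_0$. Call $x$ *far* if $\rho(x,o)>R$. Let
$$\eta=\frac{(1-4\gamma)\kappa}{(2R)^2},\qquad\omega=\frac{(1-\gamma)\pi}{2R},\qquad\varphi(v)=\frac{\cos(\omega\min\{\rho(v,o),R+W\})}{\cos(\omega(R+W))}.$$
For large $R_0$, we have $1\le\varphi\le C$, and $\varphi$ is $(C/R)$-Lipschitz. For $z\in V_N$, $v\in\bar G$ and $\theta\in[0,4\eta K]$, write
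$$S(z,v,\theta)=S_z\big(a+\alpha\rho(\cdot,v)-\theta\mathbf 1_{\rm far}\big).$$
With $n$ queries left, the potential is
$$\Phi_n(a)=\min\Big\{\min_{z,v,\theta}e^{\theta/4-\eta n}\varphi(v)S(z,v,\theta),\ \ \min_{z,v}S(z,v,4\eta K)\Big\}.$$
The minima exist because $S\to\infty$ as $\rho(v,o)\to\infty$. We call the two expressions modes I and II, and we prefer mode II in a tie. Consequently, $\theta<4\eta K$ whenever mode I is selected.

> **Algorithm 1: WALK$(o,R)$**
>
> 1. Set $a(x)=-(\alpha+m\log(2d))\rho(x,o)$ and $n=r\lfloor K/r\rfloor$.
> 2. Find a minimizer $(z,v,\theta)$ of $\Phi_n(a)$ and the maximizer $\lambda$ in $S(z,v,\theta)$. If $n=0$, return $\hat v=z$.
> 3. If some node $u$ has $F(w^u)\ge B+\xi$, select it. Otherwise, take the segment of Lemma 3 and select the interior node $u$ onto which the most mass projects.
> 4. Query $u$ a total of $r$ times, obtaining $\mathbf y$. Add $\log P_{u,x}(\mathbf y)$ to each $a(x)$, decrease $n$ by $r$, and go to Line 2.

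**Proposition 2.** *If $B<A$, then for every snapshot and every source $x\in V_N$, the error probability of **WALK**$(o,R)$ over the answers is at most*
$$\exp\{-(B+\eta)K+C(1+\rho(x,o))+4\eta K\,\mathbf 1_{\rm far}(x)\}.$$

*Proof.* We show that every round satisfies
$$\sum_{\mathbf y}\Phi_{n-r}\big(a+\log P_{u,\cdot}(\mathbf y)\big)\le e^{-rB}\Phi_n(a).\tag{7}$$
If $F(w^u)\ge B+\xi$, keep the mode and $(z,v,\theta)$ unchanged. Then (7) follows from Lemma 2(iv), for large $m$ and $R_0$. Assume from now on that no such node exists.

**Step 1: Lemma 3 applies.** If $\lambda(z)=s$, then $F(w^z)\ge A>B+\xi$, which is excluded. So all atoms are at most $s$, by Lemma 2(iii).

Move $v$ a small distance $t$ into a component of $\bar G\setminus\{v\}$ of mass $w$. Minimality and Lemma 2(ii) give
$$1\le e^{Ct/R}\big(we^{-\alpha t/m}+(1-w)e^{\alpha t/m}\big)^m.$$
Letting $t\downarrow0$ gives $w\le\frac12+C/R\le\frac12+\xi$. Thus Line 3 is well defined.

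In mode I, increasing $\theta$ in the same way shows that the far nodes have mass at most $1/4$. Hence $\rho(v,o)\le R$ in mode I, since otherwise one component would have mass at least $3/4$.

**Step 2: moving the walker.** Identify the segment with $[-W,W]$, with $v$ at $0$, and let $j(x)$ be the projection of $x$. Let $\epsilon\le\epsilon_0$ be the mass projecting to $u$. Label the positive direction at $u$ by $1$ and the negative direction by $2$.

To bound the new potential, keep the mode, $z$ and $\theta$, and move the walker to
$$X=\alpha^{-1}\sum_{k=1}^r\ell(y_k)\in(-W,W).$$
The argument of $S_z$ changes at $x$ by $\log(e^{-rB}Q_*(\mathbf y))+f(x)$, where
$$f(x)=\log\frac{P_{u,x}(\mathbf y)}{e^{-rB}Q_*(\mathbf y)}+\alpha\big(|j(x)-X|-|j(x)|\big).$$
Since $P_1e^{-\ell}=P_2e^{\ell}=e^{-B}Q_*$, we have $f(x)=0$ whenever $j(x)=\pm W$. So $f$ is bounded and is supported on mass at most $2W\epsilon$. Writing $\bar f=\mathbb E_\lambda f$, we get $|\bar f|\le C\epsilon$ and
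$$(\mathbb E_\lambda e^{f/m})^m\le e^{\bar f+C\epsilon/m}\le1+\bar f+C\epsilon(\epsilon+1/m).\tag{8}$$
In Steps 2–4, $C$ does not depend on $\epsilon_0,\xi,m$ or $R$.

**Step 3: the mean of $\bar f$.** Let the answers be independent with law $Q_*$. Then $X$ is symmetric with variance $r\sigma^2/\alpha^2$.

The first term of $f(x)$ has mean at most $-rb$ if $x$ projects to $u$, and mean $0$ otherwise. For the second term, $\mathbb E_*|j-X|-|j|\ge0$ for each $j$.

Let $j$ run over the interior nodes of the segment. They form $(j_0+\mathbb Z)\cap(-W,W)$ for some $j_0$. On $(-W,W)$,
$$\sum_j|j-t|=t^2+\{t-j_0\}(1-\{t-j_0\})+\text{an affine function of }t,$$
where braces denote the fractional part. Indeed, both sides have the same distributional second derivative. Hence $\sum_j(\mathbb E_*|j-X|-|j|)\le\mathbb E_*X^2+\frac14$. Each interior node receives mass at most $\epsilon$, so
$$\mathbb E_*\bar f\le-rb\epsilon+\alpha\epsilon\Big(\frac{r\sigma^2}{\alpha^2}+\frac14\Big)=-\beta\epsilon.\tag{9}$$
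For small $\epsilon_0$ and large $m$, (8), (9) and Lemma 2(ii) prove (7) in mode II.

**Step 4: the cosine.** Consider mode I. Along the segment, $\rho(t,o)$ equals $|t-j(o)|$ plus a nonnegative constant. So there is a fixed sign for which
$$|\rho(v,o)\pm X|\le\rho(X,o)\le R+W.$$
The cosine is even and is decreasing on $[0,\pi/2]$, and $X$ is symmetric. Therefore
$$\mathbb E_*\frac{\varphi(X)}{\varphi(v)}\le\mathbb E_*\cos(\omega X)=1-\Big(\frac{1-\gamma}{1+\gamma}\Big)^2\frac{r\kappa}{(2R)^2}+O(R^{-4})\le e^{-r\eta}.$$
Also $\varphi(X)/\varphi(v)=1+O(1/R)$. With (8) and (9), this gives
$$\mathbb E_*\Big[\frac{\varphi(X)}{\varphi(v)}(\mathbb E_\lambda e^{f/m})^m\Big]\le e^{-r\eta}-\beta\epsilon+C\epsilon\Big(\epsilon+\frac1m+\frac1R\Big)\le e^{-r\eta}.$$
This proves (7) in mode I.

**Step 5: the error.** Take $v=o$ and $\theta=0$. Since $\sum_x(2d)^{-\rho(x,o)}\le2$, the initial potential is at most $Ce^{-\eta K}$. By (7), the final potentials sum over all transcripts to at most $Ce^{-(B+\eta)K}$.

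On a transcript with $\hat v\ne x$, Lemma 2(i) bounds the final potential below by the likelihood of that transcript under $x$, multiplied by $\exp\{-C\rho(x,o)-4\eta K\mathbf 1_{\rm far}(x)\}$. Summing over these transcripts proves the proposition. ∎

It remains to choose $o$ and $R$ from the snapshot. For $h\ge1$, the *core* is the set of $u\in V_N$ such that every component of $G_N-u$ has at most $(1-e^{-h})N$ nodes. It contains a centroid of $G_N$. It is also connected: if $u$ lies between two core nodes, each component of $G_N-u$ lies within a component obtained by deleting one of those two nodes. Let $\Lambda$ be the diameter of the core, and let $\Delta$ be its distance from $v_1$.

**Lemma 4.** *Almost surely, $(\Lambda,\Delta)$ is eventually constant as $N\to\infty$. For $n\ge1$, the limits satisfy*
$$\mathbb P[\Delta\ge n]\le(de^{-h})^n,\qquad\mathbb P[\Lambda\ge n]\le(Ch/n)^n,$$
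*with $C=C(d)$. In particular, $\mathbb Ee^{t\Lambda}\le\exp(Ce^th)$ for every $t\ge0$.*

*Proof.* Each share has a Beta law with first parameter at most $1$ and second parameter at least $1$. It is therefore stochastically smaller than a uniform variable, and its $\tau$-th moment is at most $1/\tau$.

Markov's inequality with $\tau=2d$ and a union bound show that, almost surely, there is a depth at which all $M_u<e^{-h}$. Almost surely, no $M_u$ equals $e^{-h}$ or $1-e^{-h}$. So the core is eventually the finite set of nodes $u$ with $M_u>e^{-h}$ whose children all have $M<1-e^{-h}$.

If $\Delta\ge n$, we can descend $n$ times from $v_1$ to a child with $M>1-e^{-h}$. All $n$ shares on this path exceed $1-e^{-h}$. A union bound gives the first estimate.

If $\Lambda\ge n$, the core contains a path with $n$ edges. Let $k$ be the depth of its top node. There are at most $(n+1)d^{k+n}$ such paths. The $k+n$ shares on the path and above it have product at least $e^{-2h}$. After one share is omitted, the others are independent. For $\tau=n/h\ge2d$, Markov's inequality gives
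$$\mathbb P[\Lambda\ge n]\le\sum_{k\ge0}(n+1)d^{k+n}e^{2h\tau}\tau^{-(k+n-1)}\le(Ch/n)^n.$$
For $n<2dh$, the estimate is trivial with $C\ge2d$. The last claim follows from $n^n\ge n!$. ∎

Now take $h=\log^4K$ and $R_1=K^{1/3}/\log K$. Run **WALK** with $o$ a center of the core and $R=\Lambda/2+R_1+1$. Then $\rho(v_1,o)\le\Lambda+\Delta$, and $v_1$ is not far if $\Delta\le R_1$. Truncate the bound of Proposition 2 at $1$. By bounded convergence, we may then use the limiting law of $(\Lambda,\Delta)$.

Consider first the event $\Delta>R_1$. We always have $\eta K\le\kappa K^{1/3}\log^2K$. By Lemma 4 and Cauchy–Schwarz, this event contributes at most
$$\exp\{-BK+3\kappa K^{1/3}\log^2K+Ch-hR_1/4\}.$$
This is negligible, because $hR_1=K^{1/3}\log^3K$.

The event $\Delta\le R_1$ contributes at most
$$e^{-BK+CR_1}\sum_{n\ge0}\mathbb P[\Lambda=n]\exp\Big\{Cn-\frac{(1-4\gamma)\kappa K}{(n+2R_1+2)^2}\Big\}.$$
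The terms with $n\le R_1$ sum to at most $\exp(-cK^{1/3}\log^2K)$. For $n>R_1$ and large $K$, Lemma 4 gives
$$\mathbb P[\Lambda=n]e^{Cn}\le e^{-n}K^{-(1-4\gamma)n/3}.$$
Apply (3) with $L=n+2R_1+2$, and use $R_1\log K=K^{1/3}$. We obtain
$$P_e(K)\le\exp\{-BK-(1-4\gamma)\Gamma g(K)+O(K^{1/3})\}.$$
Now let $\gamma\to0$. Equation (2) follows by inversion, since $P_e$ is nonincreasing and $g(t/B)\sim B^{-1/3}g(t)$. This completes the proof of Theorem 2. ∎

### C. Proof of Theorem 3

Apply Proposition 2 with the ball in place of the snapshot. No node is far, so the exponent is at least $B+(1-4\gamma)\kappa/(2R)^2$.

For the converse, apply Proposition 1 with $b_i=b$ and $\eta=(1+3\gamma)^2\kappa/(2R)^2$. The path has at most $2R(1+2\gamma)/(1+3\gamma)$ nodes, and the attached trees have depth $O(\log R)$. So a copy of $T$ fits in the ball for large $R$, and the exponent is at most $B+(1+2\gamma)\eta$. Let $\gamma\to0$. ∎

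### D. Proof of Theorem 4

**Necessary budgets.** Inequality (6) with $i=3$ holds for all parameters, so $P_e(K)\ge e^{-BK-o(K)}$.

Next, condition on $G_2=\{x,x'\}$, which has probability $1/d$ under either source. Label the direction from each of these two nodes to the other by $1$. Under a law $\mathbb Q$, let both answer from $Q^\circ=e^{A^\star}P_0^{s^\star}P_1^{1-s^\star}$. Let every other node answer from its true law, which is the same under both sources.

Since $\mu'(s^\star)=0$, the variable $\log(P_0/P_1)$ is centered under $Q^\circ$. Draw $K$ answers for each of $x$ and $x'$ in advance. For large $K$, a random walk with bounded, centered, i.i.d. steps stays in $[-K^{1/3},K^{1/3}]$ for $K$ steps with probability at least $e^{-CK^{1/3}}$ [13].

If both log-likelihood walks do so, then $\log(\mathbb Q/\mathbb P_x)$ and $\log(\mathbb Q/\mathbb P_{x'})$ are at most $A^\star K+K^{1/3}$. The output is wrong for at least one of the two sources. Hence $P_e(K)\ge\exp\{-A^\star K-O(K^{1/3})\}$, which completes the lower bounds in (a) and (b).

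**Sufficient budget in (a).** Let $o$ be a center of the core. Start from $a=-m\log(2d)\rho(\cdot,o)$, make single queries, and use the potential $\min_zS_z(a)$. At the end, output the minimizing $z$.

If $\lambda(z)=s$, query $z$. Otherwise, query a weighted centroid of $\lambda$, that is, a node whose branches all have mass at most $1/2$. By Lemmas 1 and 2, each query multiplies the potential, summed over answers, by at most $e^{-E}$, where $E=\min\{A,B\}-C/m$. As in Step 5 above, the error given the snapshot is at most
$$2^m(2d)^{m(\Lambda+\Delta)}e^{-EK}.$$
Take $h$ to be a large constant depending on $m$. Lemma 4 then gives $P_e(K)=O(e^{-EK})$. Since $m$ is arbitrary, (a) follows.

**Sufficient budget in (b).** We change the query rule to obtain $E=A$ for a fixed large $m$. By Lemma 1(i) and continuity, there is $s'\in(s,\frac12)$ with $\min\{B,\tilde\mu(s')\}>A$. If all atoms of $\lambda$ are at most $s'$, query a weighted centroid. For large $m$, the factor is at most $e^{-A}$.

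Otherwise, query $z$. In this case $\lambda(z)=s$, and $\lambda(x)>s'$ for some $x\ne z$. For fixed $a$, the value $S_z(a)$ is strictly decreasing in $\lambda^0(z)$ on $[s,1)$. Minimality therefore gives $a(z)\ge a(x)$, and
$$\frac{e^{a(z)/m}}{\sum_{x'\ne z}e^{a(x')/m}}\ge\frac{\lambda(x)}{1-s}>\frac{s'}{1-s}.$$
One answer changes this ratio by a factor of at most $e^{C/m}$, so it stays above $s/(1-s)$. Thus, both before and after the query, $S_z(a)$ is the same constant multiple of
$$e^{sa(z)}\Big(\sum_{x'\ne z}e^{a(x')/m}\Big)^{m(1-s)}.$$
Since $m(1-s)\ge1$, Jensen's inequality bounds the factor by
$$\sum_{i\ge1}\frac{w^z_i}{1-s}\sum_yP_0(y)^sP_i(y)^{1-s}=e^{-A}.$$
So $P_e(K)=O(e^{-AK})$, which proves (b).

**Part (c).** Let $U$ equal $dq$ with probability $1/d$ and $dq'$ otherwise, so that $\mathbb EU=1$. The function
$$Z(t)=e^{-\mu(t)}=p^t(1-p)^{1-t}+(1-p)^tp^{1-t}\,\mathbb EU^{1-t}$$
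is strictly convex. It therefore suffices to show that
$$\frac{Z'(1/2)}{\sqrt{p(1-p)}}=(1-\mathbb E\sqrt U)\log\frac p{1-p}-\mathbb E[\sqrt U\log U]>0.$$

From $\log U\le2(\sqrt U-1)$ we get $\mathbb E[\sqrt U\log U]\le2(1-\mathbb E\sqrt U)$. This settles the case $p\ge0.89$, where $\log(p/(1-p))>2$.

For the other case, let $\chi(u)=\sqrt u\log u/(u-1)$. Then
$$\mathbb E[\sqrt U\log U]=(q-1/d)\big(\chi(dq)-\chi(dq')\big).$$
Since $\chi(e^{2t})=t/\sinh t$, the function $\chi$ decreases in $|\log u|$. If $q\le1-1/d$, then $(dq)(dq')\ge1$, so this expectation is at most $0$. This completes the proof of Theorem 4. ∎

## V. Numerical Examples

We evaluate the constants for $d=3$ and $q=0.6$. These are values of asymptotic formulas, and we do not claim that they are accurate at moderate $\delta$.

For $p=0.9$, the problem is direction-limited, with $B\approx0.1014$, $\sigma^2\approx0.2082$ and $b=b_3\approx0.1602$. The two coefficients in (2) are $1/B\approx9.86$ and $\Gamma B^{-4/3}\approx16.3$.

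For $p=0.55$, it is identity-limited, with $A\approx0.0234$ and $B\approx0.0608$. The leading coefficient is $1/A\approx42.7$.

## VI. Conclusion

When directions are the bottleneck, we determined the adaptive budget on regular trees to second order. The answer noise fixes the first term, and rare diffusions that begin along a thin path produce the second. Two cases are not settled here: the second term when $A=B$, and the leading constant when $s^\star>1/2$ and $A<B$. The latter can occur only if $q>1-1/d$ and $p<0.89$.
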